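# The Price of Lifting MAP LP Relaxations Below Their Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming relaxations of MAP inference can be compressed by tying variables that the Weisfeiler-Lehman (WL) algorithm does not distinguish. For a relaxation whose constraints involve $\ell$ variables at a time, $\ell$-dimensional WL does this without loss, but it is expensive. Here we ask how much is lost when the cheaper and coarser partition of $k$-WL, $k<\ell$, is used instead. We answer this for Ising models of any size and topology. With color passing ($k=1$), the lifted optimum can fall below the MAP value by a factor of $\ell\pm1$. With 2-WL, the worst-case factor drops to $(2+o(1))\ln\ell$. It then stays there, leading constant included, for every $k$ up to $\ell/\mathrm{polylog}\,\ell$. In the remaining range it is polynomial in $\ell/k$, so that it is bounded exactly when $k=\Omega(\ell)$.

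## 1 Introduction

Large probabilistic models are often assembled from a few repeated parts, and lifted inference saves work by treating indistinguishable parts as one. This is particularly convenient for linear programming (LP) relaxations of the MAP problem, where it amounts to merging LP variables. Bui *et al.* [1] merge along the orbits of the automorphism group, which is sound for the whole Sherali-Adams hierarchy. Mladenov, Globerson and Kersting [2], building on Atserias and Maneva [3], showed that less is needed. A relaxation that looks at $\ell$ variables at a time is $\ell$-local, and can be lifted with the $\ell$-WL partition of the model.

In this scheme, each tightening of the LP calls for a higher dimension. This raises the cost of finding the partition and can only reduce the compression. It is therefore tempting to tighten the LP and keep the old partition. The lifted LP may then cut off all good solutions, so that its optimum is no longer an upper bound on the MAP value. *How far below the MAP value can it fall, and how quickly does this improve with the dimension?*

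To our knowledge, this question has not been studied. Three lines of work come closest. The first imposes symmetries that a model does not have [4], but does not bound the effect on an LP hierarchy. The second determines dimensions at which a relaxation is preserved exactly, for Sherali-Adams LPs [2, 5] and for semidefinite programs [6]. The third constructs WL-equivalent instances whose exact optima are far apart [7, 8]. None of these determines the loss of a given relaxation at a dimension that is too low.

Our contribution is to determine this loss, which we call the *price* $\pi(k,\ell)$ of lifting an $\ell$-local MAP-LP with $k$-WL:

| WL dimension | price $\pi(k,\ell)$ |
|---|---|
| $k=1$ | between $\ell-1$ and $\ell+1$ |
| $2\le k\le \ell/(2\ln \ell)^{24}$ | $2\ln\ell+O(\ln\ln\ell)$ |
| $\ell/(2\ln \ell)^{24}<k<\ell$ | between $\Omega((\ell/k)^{1/24})$ and $5\ell/k$ |
| $k\ge\ell$ | $1$, by [2] |

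Section 3.1 treats color passing, Section 3.2 gives the upper bounds, and Section 3.3 gives the lower bound. The exponent in the third row is left open.

We stress that the second row is not just the familiar logarithmic integrality gap of quadratic programming [9, 10]. On $\ell$ variables, that gap is at most $\ln\ell+O(1)$ [11], which is half the price found here. Our extremal models have far more than $\ell$ variables. The proof has to show that the LP detects their frustration while WL of nearly the same dimension does not.

## 2 Background

We first fix notation for the relaxations and for WL, and then define the price.

### 2.1 Ising Models and MAP-LPs

An Ising model $G$ on a vertex set $V$ is a distribution $p(s)\propto\exp H(s)$ on $\{\pm1\}^V$, with
$$H(s)=\sum_{u}h_us_u+\sum_{\{u,v\}}J_{uv}s_us_v .$$
Non-edges are treated as edges of weight zero. We write $\mathrm{MAP}(G)=\max_sH(s)$. Since $H$ averages to zero, this is the amount by which the best log-probability exceeds the average one. In particular, it is nonnegative.

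Let $s_A=\prod_{u\in A}s_u$. For $\ell\geq2$, the polytope $P_\ell$ consists of the vectors $\mu=(\mu_A)_{A\subseteq V,|A|\le\ell}$ with $\mu_\emptyset=1$ and
$$\sum_{A\subseteq I}\mu_A\sigma_A\ge0\qquad\text{for all }|I|\le\ell,\ \sigma\in\{\pm1\}^I. \tag{1}$$
Equivalently, $\mu$ lists the moments of distributions on the sets of size at most $\ell$ that agree on overlaps. We write $\mathbb E_\mu$ for the linear functional $s_A\mapsto\mu_A$. The $\ell$-local MAP-LP maximizes $\mathbb E_\mu H$ over $P_\ell$. Up to the affine change from $\{0,1\}$ to $\{\pm1\}$ variables, it is level $\ell-1$ of the hierarchy in [2].

### 2.2 Weisfeiler-Lehman Colorings

The *atomic type* of a tuple of vertices records which entries are equal, their fields $h$, and the couplings $J$ between them. For $k\ge2$, $k$-WL first colors each $k$-tuple $\mathbf u$ by its atomic type. It then repeatedly appends to the color $W(\mathbf u)$ the multiset
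$$\big\langle\,(W(\mathbf u[1\leftarrow g]),\dots,W(\mathbf u[k\leftarrow g]))\ \big|\ g\in V\big\rangle , \tag{2}$$
until the partition is stable. Here $\mathbf u[i\leftarrow g]$ is $\mathbf u$ with its $i$th entry replaced by $g$. Shorter tuples are colored by repeating their last entry. By 1-WL we mean color passing on the vertices, with $h$ and $J$ as vertex and edge colors.

Two $k$-tuples get the same stable color exactly when they satisfy the same formulas of counting logic with $k+1$ variables [12]. We use two standard consequences, for tuples of length at most $k$.

- **(W1)** Equality of colors is preserved when entries of two tuples are permuted, repeated or deleted in the same way.
- **(W2)** Two tuples of equal color have equally many extensions to longer tuples of any given color.

### 2.3 Lifting with a Mismatched Dimension

**Definition 1** *Two tuples of equal length are $k$-equivalent, $\mathbf u\sim_k\mathbf v$, if they have the same atomic type and every choice of at most $k$ positions gives subtuples of the same $k$-WL color. A point $\mu\in P_\ell$ is $k$-lifted if $\mu_A=\mu_B$ whenever $A$ and $B$ have $k$-equivalent orderings. The maximum of $\mathbb E_\mu H$ over such points is denoted by $\mathrm{LP}_{k,\ell}(G)$.*

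**Definition 2** *The price $\pi(k,\ell)$ is the least $\gamma$ such that $\mathrm{MAP}(G)\le\gamma\cdot\mathrm{LP}_{k,\ell}(G)$ for every Ising model $G$.*

For $k=\ell$, Definition 1 gives the lifted LP of [2]. For $k<\ell$, one could be more cautious and tie only the node and edge variables. This does not affect our results: the upper bounds respect all the ties of Definition 1, and the lower bounds use only ties between edges.

## 3 The Price of Lifting

We now go through the dimensions in increasing order.

### 3.1 Lifting by Color Passing

Color passing cannot tell a clique from a bipartite graph of the same degree. This turns out to be essentially its worst mistake.

**Theorem 1** *For all $\ell\ge2$, we have $\ell-1\le\pi(1,\ell)\le\ell+1$.*

**Proof** See Appendix (A). □

### 3.2 Lifting by 2-WL and Beyond

One more dimension reduces the price exponentially.

**Theorem 2** *For all $2\le k\le\ell$,*
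$$\pi(k,\ell)\le\min\{\,2\ln(\ell+1)+4,\ \ 5\ell/k\,\}.$$

**Proof** See Appendix (B). □

The reason is that averaging a MAP assignment over the 2-WL classes gives a positive semidefinite matrix. Clipped Gaussians realize a multiple of this matrix up to entrywise errors of order $1/\ell$, and errors of that size can be cancelled exactly inside $P_\ell$. Hence a single run of 2-WL gives certified bounds at every level, as summarized in Alg. 1.

> **Algorithm 1:** Bounding MAP with a 2-WL partition
> **Input:** An Ising model $G$ and a locality $\ell$
> 1. Compute the 2-WL coloring of $G$.
> 2. Merge 2-equivalent variables of the $\ell$-local MAP-LP.
> 3. Solve the resulting LP.
> 4. **return** its optimum times $2\ln(\ell+1)+4$.

### 3.3 Higher Dimensions Do Not Help

One might expect the price to decline steadily as $k$ grows, for instance like $\ln(\ell/k)$. Our main result is that it does not.

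**Theorem 3** *There is an absolute constant $C$ such that for all $2\le k\le\ell$,*
$$\pi(k,\ell)\ge\min\{\,2\ln\ell-20\ln\ln\ell,\ \ (\ell/k)^{1/24}\,\}-C .$$

**Proof** See Appendix (C). □

Theorems 2 and 3 have several consequences. First,
$$\pi(k,\ell)=2\ln\ell+O(\ln\ln\ell)\qquad\text{uniformly for }2\le k\le\ell/(2\ln\ell)^{24}.$$
Thus the factor in Alg. 1 is asymptotically optimal, and it remains so if 2-WL is replaced by, say, $\ell^{0.99}$-WL. Second, some polylogarithmic restriction on $k$ is necessary, since the price is $o(\ln\ell)$ once $k\gg\ell/\ln\ell$. Finally, the price is bounded if and only if $\ell/k$ is bounded. Up to a constant factor, the dimension prescribed in [2] is therefore needed even for constant-factor accuracy.

## 4 Illustration

The loss already appears in small models. In both examples below, all fields are zero and all edges have coupling $-1$.

The first model is the disjoint union of $K_4$ and $K_{3,3}$, with MAP value $2+9=11$. Color passing ties all 15 edges. A distribution on $K_4$ has average edge correlation at least $-1/3$, so $\mathrm{LP}_{1,4}\le5$.

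The second model defeats 2-WL. Let $G'$ be the line graph of $K_8$, whose vertices are the pairs in $\mathbb Z_8$. Let $G''$ be the Chang graph obtained from it by Seidel switching on $Y=\{01,24,36,57\}$. Both are strongly regular with parameters $(28,12,6,4)$, so 2-WL ties all 336 edges of their disjoint union.

Let $Z$ consist of the 12 pairs $\{i,i+1\}$ and $\{i,i+4\}$. The edges of $G'$ split into eight copies of $K_7$, each contributing at most 3. Setting the spins in $Z$ to $-1$ and the others to $+1$ attains the total of 24. In $G''$, the assignment that is $-1$ on $Y\triangle Z$ is an adjacency eigenvector with eigenvalue $-2$, and has value 28. So the union has MAP value at least 52. But a $K_7$ forces the tied correlation to be at least $-1/7$, so $\mathrm{LP}_{2,7}\le48$.

## 5 Conclusions

We have quantified what happens when a MAP-LP is lifted with a WL dimension below its locality. In the worst case, the step from color passing to 2-WL gives an exponential improvement. Further dimensions then give asymptotically nothing until they come within a polylogarithmic factor of the locality. We have not determined the power of $\ell/k$ that governs this last range, and have made no attempt to optimize the constants 20 and 24.

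## 6 Appendix

All upper bounds start from the same average. Fix a MAP assignment $s^*$. For a tuple $\mathbf u$ of length at most $\max(k,2)$, let $\nu(\mathbf u)$ be the mean of $\prod_is^*_{v_i}$ over all $\mathbf v\sim_k\mathbf u$. Add a new index $0$, and let $X$ be the symmetric matrix on $V\cup\{0\}$ with unit diagonal, $X_{0u}=\nu(u)$ and $X_{uv}=\nu(u,v)$. Since $h$ and $J$ are constant on equivalence classes,
$$\sum_u h_uX_{0u}+\sum_{\{u,v\}}J_{uv}X_{uv}=\mathrm{MAP}(G).$$

We say that $\mu$ *realizes* a symmetric matrix $Y$ if $\mu_u=Y_{0u}$ and $\mu_{uv}=Y_{uv}$ for all distinct $u,v\in V$. To prove $\pi(k,\ell)\le\gamma$, it suffices to realize $X/\gamma$ by a $k$-lifted point of $P_\ell$. Note that $\mu$ is $k$-lifted if each $\mu_A$ depends only on the submatrix of $X$ on $A\cup\{0\}$, up to relabeling $A$.

### (A) Proof of Theorem 1

The upper bound follows by applying the next lemma to $X$.

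**Lemma 1** *Let $Y$ be a symmetric matrix on $V\cup\{0\}$ with entries in $[-1,1]$. Then $Y/(\ell+1)$ is realized by some $\mu\in P_\ell$ in which each $\mu_A$ depends only on the submatrix of $Y$ on $A\cup\{0\}$.*

**Proof** Let $q\in\{\ell+1,\ell+2\}$ be even. Given $|I|\le\ell$, pad $I\cup\{0\}$ to $q$ points with dummies on which $Y$ is zero, and choose a uniformly random perfect matching. Independently for each matched pair $u,v$, draw two unbiased signs with correlation $Y_{uv}(q-1)/(\ell+1)$. Multiply all signs by the sign at $0$, and keep those in $I$.

Forgetting a vertex of $I$ has the same effect as replacing it by a dummy, so these distributions agree on overlaps. Two points are matched with probability $1/(q-1)$ and are uncorrelated otherwise, which gives the claimed moments. □

For the lower bound, take one $K_\ell$ and $r$ copies of $K_{\ell-1,\ell-1}$, with coupling $-1$ on every edge and no fields. The graph is regular, so all edges share one value $\mu_{uv}$. On the clique, $\mathbb E_\mu(\sum_u s_u)^2\ge0$ gives $\mu_{uv}\ge-1/(\ell-1)$. If $E$ is the edge set, then $\mathrm{LP}_{1,\ell}\le|E|/(\ell-1)$, whereas $\mathrm{MAP}\ge|E|-\binom\ell2$. Now let $r\to\infty$. □

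### (B) Proof of Theorem 2

By (W1) and (W2), a fixed subtuple of a uniform member of a class is uniform in its own class. Hence $\nu(\mathbf u)$ depends only on the set $A$ of vertices that occur in $\mathbf u$ an odd number of times. We write it as $\nu_A$, and write $\mathbb E_\nu$ for the corresponding functional on multilinear polynomials of degree at most $k$.

Let $d=\max(1,\lfloor k/3\rfloor)$, so that $k/5\le d\le k/2$. The next lemma is the usual argument behind symmetry reduction of semidefinite programs.

**Lemma 2** *$\mathbb E_\nu\, p^2\ge0$ for every polynomial $p$ of degree at most $d$.*

**Proof** Consider matrices indexed by tuples of length at most $d$, including the empty tuple. Let $\mathcal A$ consist of those whose $(\mathbf u,\mathbf v)$ entry depends only on the two lengths and the class of $\mathbf{uv}$. It contains the identity and is closed under transposition. It is also closed under products. This follows from (W1) and (W2) if $3d\le k$, and from the stability of (2) if $k=2$.

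Orthogonal projection onto $\mathcal A$ is averaging over classes. So $B=(\nu(\mathbf{uv}))$ is the projection of the positive semidefinite matrix $B^*=(\prod_is^*_{u_i}\prod_js^*_{v_j})$. The negative part $B_-\succeq0$ of $B$ is a polynomial in $B$ and hence lies in $\mathcal A$. Therefore
$$0\le\langle B^*,B_-\rangle=\langle B,B_-\rangle=-\|B_-\|^2,$$
and $B\succeq0$. □

*The logarithmic bound.* We use Gaussian clipping, as in Charikar and Wirth [9], and cancel its error with Lemma 1. By Lemma 2, there is a centered Gaussian vector $g$ with covariance $X$. Let $R^2=2\ln(\ell+1)$, let $f$ clip a number to $[-R,R]$, and put $\bar f(a)=a-f(a)$.

Given $g$, draw independent signs $\sigma_u$ with means $f(g_u)/R$ for $u\in V\cup\{0\}$, and set $s_u=\sigma_u\sigma_0$. This distribution realizes $(X-\Delta)/R^2$, where Gaussian integration by parts gives
$$\Delta_{uv}=X_{uv}-\mathbb Ef(g_u)f(g_v)=2X_{uv}\Pr(|g_0|>R)-\mathbb E\bar f(g_u)\bar f(g_v).$$
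From $\Pr(|g_0|>a)\le e^{-a^2/2}$ we get
$$\mathbb E\bar f(g_0)^2\le\int_0^\infty2a\,e^{-(R+a)^2/2}\,da\le2e^{-R^2/2}.$$
Thus $|\Delta_{uv}|\le4/(\ell+1)$, and Lemma 1 realizes $\Delta/4$.

Mixing the two points in the proportion $R^2:4$ realizes $X/(R^2+4)$. Each moment $\mu_A$ of the mixture depends only on the submatrix of $X$ on $A\cup\{0\}$, so the mixture is $k$-lifted.

*The bound $5\ell/k$.* We smooth $\nu$ with a squared Krawtchouk polynomial, in the spirit of the kernel method of [13]. Let $e_d$ be the elementary symmetric polynomial of degree $d$. On $\{\pm1\}^\ell$, expand
$$\binom{\ell+1}{d}^{-1}e_d(1,z_1,\dots,z_\ell)^2=\sum_Ac_{|A|}z_A .$$
Counting pairs of $d$-sets by their symmetric difference gives $c_0=1$, $c_j=0$ for $j>2d$, and
$$c_1=c_2=\frac{2d(\ell+1-d)}{\ell(\ell+1)}\ge\frac d\ell\ge\frac k{5\ell}.$$

Put $\mu_A=c_{|A|}\nu_A$ for $|A|\le2d$, and $\mu_A=0$ otherwise. To check (1), substitute $(\sigma_us_u)_{u\in I}$ for $|I|$ of the variables $z$, average the others over $\pm1$, and apply $\mathbb E_\nu$. The result is the left side of (1), and it is nonnegative by Lemma 2. The point $\mu$ is $k$-lifted and realizes $c_1X$. □

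### (C) Proof of Theorem 3

We prove the following for all integers $t$ above some absolute constant:
$$\ell\ge kt^{24}\ \text{ and }\ \ell\ge t^{10}e^{t/2}\quad\Longrightarrow\quad\pi(k,\ell)\ge t-10. \tag{3}$$
To deduce the theorem, let $t$ be the integer part of the minimum in its statement, minus 14. If $t$ is large, it meets both conditions, because $20\ln2<14$. If it is not, the claim holds for a suitable $C$.

We build two models that $k$-WL cannot distinguish. One has MAP value at least 1, while the $\ell$-local LP bounds the other by about $1/t$. The construction combines known ingredients: twisting as in [12, 7], random Hadamard-code constraints as in [14], and a penalized long-code test with replicated variables as in [15, 16]. What we need in addition is the sharp tail estimate in Lemma 5, and Lemma 7, which shows that $\ell$ need only be moderately larger than $k$.

**The models.** Let $w$ be the power of two with $t^2\le w<2t^2$, and set
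$$N=kt^{19},\qquad M=t^5N,\qquad K=4t^5e^{t/2},\qquad L=\lceil Kt^2\rceil .$$
Let $\Gamma$ be the vector space over $\mathbb F_2$ with $w$ elements, and let $\chi_\alpha$, $\alpha\in\Gamma$, be its characters. Define
$$\mathcal C=\{\pm\chi_\alpha\},\qquad \Psi=\Big\{\sum_\alpha\phi_\alpha\chi_\alpha\ :\ \phi\in\{\pm1\}^\Gamma\Big\}.$$
Pointwise multiplication by a member of $\mathcal C$ permutes $\Psi$.

Let $Q=\Gamma\times[N]$. Each constraint $m\in[M]$ has a *scope* $S_m:\Gamma\to Q$ with $S_m(i)\in\{i\}\times[N]$, and a *twist* $b_m\in\{\pm1\}^\Gamma$. Both are chosen below. For $x\in\mathbb R^Q$, define
$$v_m(x)=\frac1w\sum_ix_{S_m(i)}^2,\qquad\|x\|^2=\frac1M\sum_mv_m(x),$$
$$(T_bx)_{m,\psi}=\frac1w\sum_i\psi(i)\,b_m(i)\,x_{S_m(i)}\qquad(m\in[M],\ \psi\in\Psi).$$
Norms and inner products on $\mathbb R^{[M]\times\Psi}$ are averages over the coordinates. Parseval's identity gives $\|T_bx\|=\|x\|$. Let
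$$F_b(x,y)=\|x\|^2-K\|y-T_bx\|^2=(1-K)\|x\|^2-K\|y\|^2+2K\langle y,T_bx\rangle .$$

The model $G_b$ has a *block* of spins $(j,\sigma,p)$ for each $j\in Q$, and a block of spins $(m,\psi,p)$ for each $m\in[M]$. Here $\sigma=\pm1$, $\psi\in\Psi$ and $p\in[L]$. Substitute
$$x_j=\frac1{2L}\sum_{\sigma,p}\sigma s_{j,\sigma,p},\qquad y_{m,\psi}=\frac1L\sum_ps_{m,\psi,p}$$
into $F_b$, and let $H_b$ be the result minus its mean over uniform spins. That mean is $(1-K)/(2L)-K/L$, so
$$F_b\le H_b\le F_b+2/t^2. \tag{4}$$

There are no fields. The only nonzero couplings are the following, where the constants do not depend on $b$:

- between $(j,\sigma,p)$ and $(j,\sigma',p')$, a constant depending on $j$, times $\sigma\sigma'$;
- between $(m,\psi,p)$ and $(m,\psi,p')$, a constant;
- between $(m,\psi,p)$ and $(S_m(i),\sigma,p')$, a constant times $\sigma\psi(i)b_m(i)$.

Let $G_1$ be the model with all twists equal to 1. For $x\equiv1$, we have $(T_1x)_{m,\psi}=\phi_0=\pm1$. So some spin assignment has $x\equiv1$ and $y=T_1x$, and (4) gives $\mathrm{MAP}(G_1)\ge1$.

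**Choosing the scopes.** A *check* is a subset of $\Gamma$ of even size and zero sum. A nonempty check has at least four elements. By duality, a vector in $\{\pm1\}^\Gamma$ lies in $\mathcal C$ if and only if its product over every check is 1.

A *derivation* is a family $a=(a_m)_{m\in[M]}$ of checks. Its size $|a|$ is the number of nonempty $a_m$. Its boundary $\partial a\subseteq Q$ is the symmetric difference of the sets $S_m(a_m)$. Let $r_0=2(k+1)w\le6kt^2$.

**Lemma 3** *The scopes can be chosen so that $|\partial a|\ge|a|$ whenever $|a|\le r_0$.*

**Proof** Choose all $S_m(i)$ independently and uniformly. Fix $r\le r_0$ constraints and reveal their $wr$ entries in turn. Each entry repeats an earlier one with conditional probability at most $r/N$. With $q=\lceil3r/2\rceil$, the probability of at least $q$ repeats is at most
$$\binom{wr}q(r/N)^q\le(2wr/N)^{3r/2}.$$
Summed over all sets of $r$ constraints, this is at most
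$$\big[e\,t^5(2w)^{3/2}(r/N)^{1/2}\big]^r=\big[O(t^{-1/2})\big]^r\le3^{-r}.$$
Hence, for some choice, every set of $r\le r_0$ constraints has at most $3r/2$ repeats. A derivation of size $r$ involves at least $4r$ entries, and each repeat cancels at most two of them. □

Fix such scopes. Let $G$ be the disjoint union of $G_b$ and $t$ copies of $G_1$.

**Lemma 4** *For any $b$, every $k$-lifted point of $G$ gives each copy of $G_1$ the same objective value as it gives $G_b$.*

**Proof** For $U\subseteq Q$ with $|U|\le r_0/2$, let $D_U$ be the set of derivations with $|a|\le r_0$ and $\partial a\subseteq U$. By Lemma 3, these have size at most $r_0/2$. So $D_U$ is a group under symmetric difference, and $\partial$ is injective on it. Call $z\in\{\pm1\}^U$ *admissible* if
$$\prod_{j\in\partial a}z_j=\prod_m\prod_{i\in a_m}b_m(i)\qquad\text{for all }a\in D_U. \tag{5}$$
The empty vector is admissible, and so are restrictions of admissible vectors.

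An admissible $z$ also extends admissibly to any $U'\supseteq U$ of size at most $r_0/2$. Indeed, $z$ is a character of the group of subsets of $U$, and the right side of (5) defines a character of $\partial D_{U'}$. They agree on the intersection $\partial D_U$ of their domains, so they have a common extension to all subsets of $U'$.

Fix one copy of $G_1$. The *support* of a spin in this copy or in $G_b$ is $\{j\}$ or $S_m(\Gamma)$, according to its block. Spins of the other copies have empty support. An admissible $z$ acts on the spins supported in $U$. It fixes the other copies, and it exchanges the chosen copy with $G_b$ by
$$(j,\sigma,p)\mapsto(j,z_j\sigma,p),\qquad(m,\psi,p)\mapsto\big(m,\ \psi\cdot b_m\cdot(z\circ S_m),\ p\big).$$
This is well defined, since (5) for derivations of size one gives $b_m\cdot(z\circ S_m)\in\mathcal C$. By the list of couplings, the action preserves atomic types.

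We claim that $\mathbf u$ and $z\mathbf u$ have the same color in every round, for every $k$-tuple $\mathbf u$ and every admissible $z$ on its support. This holds initially. For the inductive step, note that the support has size at most $kw$. For each block index, extend $z$ admissibly to the support of that block, and let the extension act on the corresponding spins. Together these maps form a permutation $\tau$ of the vertices of $G$. For every $g$ and $i$, an admissible vector maps $\mathbf u[i\leftarrow g]$ to $(z\mathbf u)[i\leftarrow\tau g]$. By induction, the multisets (2) of $\mathbf u$ and $z\mathbf u$ coincide.

Finally, for any two blocks, possibly equal, choose an admissible $z$ on their supports. It maps the edges between these blocks in the copy bijectively to those in $G_b$, preserving couplings and colors. Corresponding edge variables are therefore tied. Summing over pairs of blocks proves the lemma. □

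**Choosing the twists.** The constant 2 in the theorem comes from the following Cramér-type estimate.

**Lemma 5** *Let $\sum_\alpha a_\alpha^2=1$ and $\kappa=\sum_\alpha a_\alpha^4\le6/t^2$, and let $\phi_\alpha$ be independent uniform signs. For large $t$, the sum $Y=\sum_\alpha\phi_\alpha a_\alpha$ satisfies $\Pr(Y\ge\sqrt t)\ge e^{-t/2}/t$.*

**Proof** Let $\lambda=\sqrt t+3/\sqrt t$, and reweight the distribution by $e^{\lambda Y}$. The signs remain independent. The new mean of $Y$ is
$$\eta=\sum_\alpha a_\alpha\tanh(\lambda a_\alpha)\in[\lambda-\lambda^3\kappa/3,\ \lambda]\subseteq[\sqrt t,\lambda].$$
Its variance lies in $[1-\lambda^2\kappa,1]$, and the third absolute central moments of its terms sum to $O(\sqrt\kappa)=O(1/t)$. By the Berry-Esseen theorem, the event $\eta\le Y\le\eta+1/\sqrt t$ has reweighted probability $\Omega(1/\sqrt t)$.

On this event, using $\ln\cosh\xi\ge\xi^2/2-\xi^4/12$, the ratio of original to reweighted probability is
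$$e^{-\lambda Y}\prod_\alpha\cosh(\lambda a_\alpha)\ge\exp\Big(-\frac{\lambda^2}2-\frac{\lambda}{\sqrt t}-\frac{\lambda^4\kappa}{12}\Big)=\Omega(e^{-t/2}).$$
So the original probability is $\Omega(e^{-t/2}/\sqrt t)$. □

**Lemma 6** *The twists can be chosen so that $F_b(x,y)\le1/t+6/t^2$ for all real $x,y$ with entries in $[-1,1]$.*

**Proof** Choose $b$ uniformly at random. Fix a vector $x'\in[-1,1]^Q$ whose entries are multiples of $t^{-3}$ and which satisfies $\|x'\|^2\ge1/t+6/t^2$. Call $m$ *heavy* if $v_m(x')\ge1/t+5/t^2$. Since $v_m\le1$, at least $M/t^2$ constraints are heavy.

For a heavy $m$, let
$$\beta_\alpha=\frac1w\sum_i\chi_\alpha(i)\,b_m(i)\,x'_{S_m(i)} .$$
Then $(T_bx')_{m,\psi}=\sum_\alpha\phi_\alpha\beta_\alpha$ and $\sum_\alpha\beta_\alpha^2=v_m$. Each $\beta_\alpha$ is a sum with independent random signs and variance $v_m/w$, so $\mathbb E\sum_\alpha\beta_\alpha^4\le3v_m^2/w$. Call $m$ *flat* if $\sum_\alpha\beta_\alpha^4\le6v_m^2/t^2$. By Markov's inequality, each heavy constraint is flat with probability at least $1/2$, and these events are independent.

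By the Chernoff bound, at least $M/(4t^2)$ constraints are heavy and flat, except with probability $\exp(-t^3N/16)$. There are at most $(2t^3+1)^{wN}=\exp(O(t^2N\ln t))$ choices of $x'$. So a single $b$ works for all of them, and we fix it.

Now let $x,y$ be arbitrary. If $\|x\|^2\le1/t+6/t^2$, there is nothing to prove. Otherwise, round $x$ away from zero to a vector $x'$ as above. This changes each entry of $T_bx$ by at most $\sqrt w\,t^{-3}\le1/t$. For each heavy and flat $m$, Lemma 5 shows that at least a fraction $e^{-t/2}/t$ of all $\psi$ satisfy
$$(T_bx')_{m,\psi}\ge\sqrt{t\,v_m(x')}\ge1+2/t.$$
At these entries, $T_bx$ exceeds $y$ by at least $1/t$. Therefore
$$\|y-T_bx\|^2\ge\frac1{4t^2}\cdot\frac{e^{-t/2}}t\cdot\frac1{t^2}=\frac1K ,$$
and $F_b(x,y)\le0$. □

**Bounding the LP.** Fix these twists. The LP cannot inspect all of $G_b$ at once. However, it can condition on a few spins from every block $j$ while inspecting one penalty term in full.

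**Lemma 7** *Under the assumptions of (3), every $\mu\in P_\ell$ satisfies $\mathbb E_\mu H_b\le1/t+9/t^2$.*

**Proof** For each $j\in Q$, sample $t^2$ spins from its block with replacement, and let $\hat x_j$ be the average of $\sigma s_{j,\sigma,p}$ over the sample. For every assignment to the block, this estimates $x_j$ with mean squared error at most $1/t^2$. Since $\mu$ gives a true distribution on the block, we can fix a sample with $\mathbb E_\mu(x_j-\hat x_j)^2\le1/t^2$. Let $Z$ be the set of all sampled spins.

For each $(m,\psi)$, consider $Z$ together with the spins on which $y_{m,\psi}-(T_bx)_{m,\psi}$ depends. This set has size at most
$$t^2wN+(2w+1)L\le2kt^{23}+25t^9e^{t/2}\le\ell .$$
So $\mu$ gives a true distribution on each such set, and these distributions agree on overlaps. The conditional means $\bar x_j$ and $\bar y_{m,\psi}$ given the spins in $Z$ are thus well defined, and they lie in $[-1,1]$.

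A conditional mean is the best predictor in mean square, so
$$\mathbb E_\mu x_j^2-\mathbb E_\mu\bar x_j^2=\mathbb E_\mu(x_j-\bar x_j)^2\le\mathbb E_\mu(x_j-\hat x_j)^2\le1/t^2 .$$
Jensen's inequality, applied separately for each $(m,\psi)$, gives
$$\mathbb E_\mu\|y-T_bx\|^2\ge\mathbb E_\mu\|\bar y-T_b\bar x\|^2 .$$
Hence $\mathbb E_\mu F_b\le\mathbb E_\mu F_b(\bar x,\bar y)+1/t^2$. The last expectation is over a true distribution on $Z$, so Lemma 6 and (4) complete the proof. □

To conclude, $\mathrm{MAP}(G)\ge t$, while Lemmas 4 and 7 give $\mathrm{LP}_{k,\ell}(G)\le(t+1)(t+9)/t^2$. Therefore
$$\pi(k,\ell)\ge\frac{t^3}{(t+1)(t+9)}\ge t-10,$$
which proves (3). □
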